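\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spann}{span}

\begin{document}
\title{On the convergence of adaptive cross approximation\\ with partial pivoting and random rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform error estimates are proved for the adaptive cross approximation~(ACA) of $|x-y|^{-\alpha}$ on $X\times Y$, where $X\subset\R^d$, $d\ge2$, is a convex body and $Y$ is a closed subset of its far-field. The rows are drawn independently at random, for instance uniformly, and each pivot is the largest entry of the current row of the remainder. No maximum volume condition or bound on a Lebesgue constant is assumed, and no pivots are exchanged. Almost surely, for all large~$k$, the error after $k$ steps is at most $\exp(-ck^{1/d})$ if $\alpha\notin\{d-2,d-4,\dots\}$. It is at most $\exp(-ck^{1/(d-1)})$ for every $\alpha>0$ if $Y$ lies on a sphere or a hyperplane. Neither power of $k$ can be increased in general. Under the same assumptions the last few pivots bound the error a posteriori.
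\end{abstract}

\textbf{Keywords:} non-local operators, adaptive cross approximation, partial pivoting, random sampling, cluster bases

\section{Introduction}
Fast methods for non-local operators, such as the fast multipole method~\cite{GR} and $\mathcal H$- and $\mathcal H^2$-matrices~\cite{Ha,HKS}, replace the kernel function on well-separated sets $X$ and $Y$ by a short sum of products. The \emph{adaptive cross approximation}~(ACA) of Bebendorf~\cite{Be00,Be08} finds such a sum by Gaussian elimination on the kernel~$f$. Step~$k$ selects a row $x_k\in X$ and a column $y_k\in Y$ and leaves a remainder~$r_k$. The method is cheap because it uses \emph{partial pivoting}: only the row $r_{k-1}(x_k,\cdot)$ is searched, and $y_k$ is a point where its modulus is largest.

For $f(x,y)=|x-y|^{-\alpha}$ in $\R^d$, Bauer, Bebendorf and Feist~\cite[Theorem~2]{BBF} give the estimate
\begin{equation}\label{eq:BBF}
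|r_k(x,y)|\le c\,(c_Mk+1)\,\lambda^{1/h},\qquad 0<\lambda<1,
\end{equation}
where $h$ is the fill distance of $x_1,\dots,x_k$ in~$X$. Their derivation involves the Lebesgue constant of an auxiliary radial basis function interpolation. It also assumes a maximum volume condition: replacing one node $y_j$ by any point of~$Y$ may increase $|\det[f(x_i,y_j)]|$ by at most the factor~$c_M$. Partial pivoting only guarantees $c_M\le2^{k-1}$. Since $1/h=O(k^{1/d})$, the resulting bound tends to infinity when $d\ge2$.

The same factor appears in the closely related empirical interpolation method, and for general functions it is sharp; see~\cite{MNPP,BMS}. Recent results avoid it by using stronger pivoting. Gilles~\cite{Gi} obtains rates for the best of the first $k$ iterates if every pivot is within a fixed factor of the maximum of the whole remainder. Divan and Gilles~\cite{DG} treat pivots that are sampled according to the size of the entries of the whole remainder. The closest result is due to Li, Wang and Zhang~\cite[Theorem~3.1]{LWZ}. They prove the rate $\exp(-ck^{1/d})$ with high probability for uniformly random rows and any kernel that is analytic in~$x$ on a cube. Their method restores the maximum volume condition after each step by up to $O(k\log k)$ exchanges of the nodes~$y_j$, and their proof depends on this. Partial pivoting itself has been analyzed for matrices with independent Gaussian entries~\cite{HT,Ur}. A random row of a kernel, however, contains only $d$ random parameters.

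In this article we show that the maximum volume condition can be dropped for $|x-y|^{-\alpha}$ when the rows are random. Let $X$ be a convex body and let $Y$ be a closed subset of its far-field, with an arbitrary admissibility parameter. Theorem~\ref{thm:main} states that, for large $k$ and with high probability, partial pivoting yields
\begin{equation}\label{eq:intro}
\sup_{X\times Y}|r_k|\le
\begin{cases}
\exp(-ck^{1/d}), & \text{if }\alpha\notin\{d-2,d-4,\dots\},\\
\exp(-ck^{1/(d-1)}), & \text{if $Y$ lies on a sphere or a hyperplane.}
\end{cases}
\end{equation}
We are not aware of an earlier proof that this pivoting rule converges for these kernels on sets of dimension $d\ge2$. The first line gives $\lambda^{1/h}$, for some $\lambda<1$, with no prefactor. The second line covers the Laplace kernel with columns on an enclosing sphere, which is the setting of~\cite[Example~1]{BBF}. There it is of higher order than~\eqref{eq:BBF}, even for $c_M=1$.

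The theorem contains two further estimates. The error is at most the power $1-o(1)$ of the least error attainable with the first $k-o(k)$ rows. It is also at most the power $1-o(1)$ of the largest of the last $k^{1/(2d)}$ pivots. The rows may be uniform or a randomized version of a prescribed sequence, but purely deterministic rows are not covered.

Several tools of the proof are known. Determinant bounds for products of pivots are classical; see~\cite{Gi}, and~\cite{BBCL} for Leja sequences. Polynomial inequalities were combined with random sampling in~\cite{CDD,LWZ}, and our iteration over shrinking blocks of steps is similar in spirit to~\cite{HT}. The main new step is a bound for the Lebesgue constant in terms of the error itself. It comes from writing separating functions for the nodes~$y_j$ as products of only $2d$ combinations of rows. This bound shows that a random row is often a nearly worst row.

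Sect.~\ref{sec:cross} introduces the algorithm and two deterministic properties of partial pivoting. Random rows are studied in Sect.~\ref{sec:random}. Sect.~\ref{sec:error} contains the bound on the Lebesgue constant, the main theorem and lower bounds. In Sect.~\ref{sec:bases} the result is applied to cluster bases.

\section{Cross interpolants and partial pivoting}\label{sec:cross}
Let $d\ge2$, $\alpha,\eta>0$ and $f(x,y)=|x-y|^{-\alpha}$. Let $X\subset\R^d$ be compact and convex with non-empty interior, and let $Y$ be a non-empty closed subset of
\[
\F_\eta(X):=\{y\in\R^d:\eta\dist(y,X)\ge\diam X\}.
\]
The set $Y$ may be finite or unbounded. We assume one of the following conditions.
\begin{itemize}
\item[(A)] $\alpha\notin\{d-2,d-4,\dots\}$. In this case we set $d_*:=d$.
\item[(B)] $Y\subset S$, where $S$ is a sphere or a hyperplane. In this case we set $d_*:=d-1$.
\end{itemize}
The algorithm commutes with translations and dilations. We may therefore assume that $\diam X=2\eta$ and that the origin is an interior point of~$X$ which, in case~(B), does not lie on~$S$. Then $|x-y|\ge2$ on $X\times Y$. For $w\in\C^d$ with $|w|<1/2$, the number $(x+w-y)\cdot(x+w-y)$ differs from $|x-y|^2$ by at most $\frac9{16}|x-y|^2$, so its real part exceeds~$1$. Hence $f(\cdot,y)$ is holomorphic and bounded by~$1$ in
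\[
D:=\{x+w:x\in X,\ w\in\C^d,\ |w|<1/2\}.
\]

Let $\mu$ be the uniform probability measure on~$X$. The nodes $x_1,x_2,\ldots\in X$ are independent random points with
\begin{equation}\label{eq:law}
\theta\,\mu(A)\le\Prob(x_j\in A)\le j^\beta\mu(A)\quad\text{for all Borel sets }A\subset X,
\end{equation}
where $0<\theta\le1$ and $\beta\ge0$ are fixed. Uniform sampling is the case $\theta=1$, $\beta=0$. One can also start from any sequence $\bar x_j\in X$, for instance one with small fill distances. With a uniform point~$\xi_j$, take $x_j=\xi_j$ with probability~$\theta$ and $x_j=\bar x_j+j^{-\beta/d}(\xi_j-\bar x_j)$ otherwise.

Unless stated otherwise, the positive constants $c,C$ and the meaning of ``large~$k$'' depend only on $d,\alpha,\eta,X,\theta,\beta$ and, in case~(B), on~$S$. They do not depend on~$Y$.

Starting from $r_0=f$, ACA with partial pivoting takes a maximizer $y_{j+1}$ of $|r_j(x_{j+1},\cdot)|$ on~$Y$ and sets
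\begin{equation}\label{eq:aca}
r_{j+1}(x,y):=r_j(x,y)-r_j(x,y_{j+1})\,q_{j+1}(y),\qquad
q_{j+1}:=\frac{r_j(x_{j+1},\cdot)}{r_j(x_{j+1},y_{j+1})}.
\end{equation}
Ties are broken by any measurable rule depending on $x_1,\dots,x_{j+1}$. The errors and the moduli of the pivots are denoted by
\[
\rho_j:=\max_{X\times Y}|r_j|,\qquad p_j:=|r_j(x_{j+1},y_{j+1})|\le\rho_j.
\]

Let $C_0(Y)$ be the space of continuous real functions on $Y$ vanishing at infinity, with the maximum norm~$\norm{\cdot}$. The maximum norm on $X$ is written~$\norm{\cdot}_X$. We put $f_x:=f(x,\cdot)\in C_0(Y)$ and $V_j:=\spann\{f_{x_1},\dots,f_{x_j}\}$. For subspaces $V\subset C_0(Y)$ let
\[
E(V):=\max_{x\in X}\dist(f_x,V),\qquad E_j:=E(V_j),\qquad \omega_j:=\inf_{\dim V\le j}E(V).
\]
Thus $E_j$ is the least error attainable with the first $j$ rows, and $\omega_j$ is the least error attainable with rank~$j$. The sequence $E_j$ is non-increasing, $E_j\le2^{-\alpha}<1$, and $\omega_j\le E_j\le\rho_j$.

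As long as $\rho_j>0$, analyticity in $x$ and \eqref{eq:law} give $p_j>0$ almost surely. If $\rho_j=0$, the algorithm stops and all later remainders and pivots are set to zero. If the functions $f_x$ span a space of dimension at most~$k$, then $\rho_k=0$ almost surely. We exclude this trivial case when studying $k$ steps, so that $E(V)>0$ whenever $\dim V\le k$.

Define $T_0g:=g$ and $T_{j+1}g:=T_jg-(T_jg)(y_{j+1})\,q_{j+1}$. By induction, $r_j(x,\cdot)=T_jf_x$, the functions $q_1,\dots,q_j$ form a basis of~$V_j$, and
\begin{equation}\label{eq:newton}
\norm{q_j}=q_j(y_j)=1,\qquad q_j(y_i)=0\quad(i<j),\qquad \rho_{j+1}\le2\rho_j.
\end{equation}
Moreover, $g-T_jg$ is the unique interpolant of $g$ in $V_j$ at $y_1,\dots,y_j$. With the Lagrange functions $\ell_j^{(i)}\in V_j$ we therefore have
\begin{equation}\label{eq:lagr}
r_j(x,y)=f(x,y)-\sum_{i=1}^jf(x,y_i)\,\ell_j^{(i)}(y),\qquad
\norm{T_j}\le\Lambda_j:=1+\max_{y\in Y}\sum_{i=1}^j|\ell^{(i)}_j(y)|.
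\end{equation}
The maximum volume condition behind \eqref{eq:BBF} says that $\norm{\ell_k^{(i)}}\le c_M$. We use the following two lemmas in its place. The first shows that few pivots can be much larger than an earlier error.

\begin{lemma}\label{lem:count}
Let $0\le a<k$ and $t>0$. All but at most $(k-a)(\log k)/t$ indices $j\in\{a,\dots,k-1\}$ satisfy
\[
p_j\le e^t\min\{\rho_a,\Lambda_aE_j\}.
\]
\end{lemma}
\begin{proof}
The operator $T_a$ annihilates $q_1,\dots,q_a$ and fixes $q_i$ for $i>a$. Hence $T_aV_j=\spann\{q_{a+1},\dots,q_j\}$. Let $\sigma_j:=\dist(q_{j+1},T_aV_j)\le1$. The function $T_jf_{x_{j+1}}=\pm p_jq_{j+1}$ differs from $T_af_{x_{j+1}}$ by an element of $T_aV_j$. Thus
\[
p_j\sigma_j=\dist(T_af_{x_{j+1}},T_aV_j)\le\min\{\rho_a,\Lambda_aE_j\}.
\]
Choose $\tilde q_{j+1}\in q_{j+1}+T_aV_j$ of norm~$\sigma_j$. By \eqref{eq:newton} and the Leibniz formula,
\[
1=\det[q_j(y_i)]_{a<i,j\le k}=\det[\tilde q_j(y_i)]_{a<i,j\le k}\le k^{k-a}\prod_{j=a}^{k-1}\sigma_j.
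\]
So at most $(k-a)(\log k)/t$ of the numbers $\sigma_j$ are smaller than~$e^{-t}$.
\end{proof}

The bound $2^{j-i}$ for $\ell_j^{(i)}$ is too large for our purposes. The nodes can be separated with much smaller functions if products are admitted.

\begin{lemma}\label{lem:product}
Let $k\ge2$, $1\le i\le j\le k$ and $B:=\exp(k^{1/(2d)}\log k)$. There are $g_1,\dots,g_{2d}\in V_j$ with $\norm{g_n}\le k^2B$ and
\[
(g_1\cdots g_{2d})(y_l)=\delta_{il},\qquad l=1,\dots,j.
\]
\end{lemma}
\begin{proof}
Let $J\subset\{i+1,\dots,j\}$ have $s\ge1$ elements. The matrix $[q_m(y_l)]_{l,m\in J}$ has determinant~$1$, and its entries have modulus at most~$1$. As long as the inverse of the current matrix has an entry of modulus larger than~$B$, say in position $(m,l)$, delete row~$l$ and column~$m$. By Cramer's rule this multiplies the modulus of the determinant by more than~$B$. All minors are bounded by~$k^s$, so the process ends after at most $sk^{-1/(2d)}$ deletions.

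Let $J'$ and $J''$ be the remaining row and column indices. The system
\[
\sum_{m\in J''}b_m\,q_m(y_l)=q_i(y_l),\qquad l\in J',
\]
has a solution with $|b_m|\le sB$. The function $g:=q_i-\sum_{m\in J''}b_mq_m$ has norm at most $1+s^2B\le k^2B$. By \eqref{eq:newton} it equals~$1$ at $y_i$ and vanishes at $y_l$ for $l<i$. By construction it also vanishes at $y_l$ for $l\in J'$. If $J$ is empty, we take $g:=q_i$.

Apply this construction $2d$ times, starting with $J=\{i+1,\dots,j\}$ and replacing $J$ by $J\setminus J'$ each time. The final set has at most $(k-1)/k<1$ elements and is therefore empty.
\end{proof}

\subsection{Estimates for randomly chosen rows}\label{sec:random}
We need two estimates for the value of an analytic function at a random point. Both are of Remez type and essentially known; compare~\cite{NSV} for the first and~\cite[Sect.~3.2]{LWZ} for the second.

\begin{lemma}\label{lem:remez}
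Let $u$ be holomorphic in $D$ and real on~$X$. Assume $|u|\le1$ in $D$ and $\norm{u}_X\ge e^{-N}$ with $N>0$. Then
\begin{align}
\mu\{|u|<e^{-KN}\}&\le Ce^{-cK} &&\text{for }K>0,\label{eq:tail}\\
\mu\{|u|\ge e^{-\varepsilon N}\norm{u}_X\}&\ge c\,\varepsilon^{2d} &&\text{for }4/N\le\varepsilon\le1.\label{eq:peak}
\end{align}
\end{lemma}
\begin{proof}
Let $x^\circ$ maximize $|u|$ on~$X$. In polar coordinates about $x^\circ$, a uniform point of~$X$ has the form $x^\circ+s(b-x^\circ)$ with $b\in\partial X$. Given~$b$, the variable $s$ has density $d\,s^{d-1}$ on $[0,1]$. It suffices to prove both estimates for fixed~$b$. The function $\phi(s):=u(x^\circ+s(b-x^\circ))$ is holomorphic and bounded by~$1$ near the closure of an elliptic domain $G\subset\C$ with foci $0$ and~$1$, which depends only on~$\diam X$. Furthermore, $|\phi(0)|=\norm{u}_X\ge e^{-N}$.

Let $g$ be the Green function of~$G$ and let $w_i$ be the zeros of $\phi$ in~$G$, counted with multiplicity. Then $-\log|\phi|=H+\sum_ig(\cdot,w_i)$ with a harmonic function $H\ge0$. For $s\in[0,1]$ and $w\in G$ we have
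\[
H(s)\le CH(0),\qquad g(s,w)\le Cg(0,w)\bigl(1+\log^+|s-w|^{-1}\bigr).
\]
The first bound is Harnack's inequality, and so is the second if $w$ lies outside a fixed smaller confocal ellipse. Inside that ellipse one uses $g(0,w)\ge c$ and $g(s,w)\le\log(\diam G/|s-w|)$. Since $H(0)+\sum_ig(0,w_i)\le N$, we obtain
\[
-\frac1N\log|\phi(s)|\le C+C\sum_i\lambda_i\log^+|s-w_i|^{-1}
\]
with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. By convexity of the exponential function, there is $c>0$ with
\[
\int_0^1|\phi(s)|^{-c/N}\ud s\le C\int_0^1\Bigl(1+\sum_i\lambda_i|s-w_i|^{-1/2}\Bigr)\ud s\le C.
\]
Markov's inequality gives~\eqref{eq:tail}.

For \eqref{eq:peak} note that $N\ge4$. By Bernstein's theorem on the geometric convergence of Chebyshev expansions, there is a real polynomial $Q$ of degree $m\le CN$ with
\[
|\phi-Q|\le e^{-2N}\le e^{-\varepsilon N}|\phi(0)|\quad\text{on }[0,1].
\]
Let $\tau$ be the length of $\{s\in[0,1]:|\phi(s)|\ge e^{-\varepsilon N}|\phi(0)|\}$. The Remez inequality~\cite[Sect.~5.1]{BE} implies that a polynomial of degree~$m$ which is bounded by~$1$ on a subset of $[0,1]$ of length $1-\tau$ is bounded by $((1+\sqrt\tau)/(1-\sqrt\tau))^m$ on $[0,1]$. If $\tau\le1/2$, it follows that
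\[
\tfrac12|\phi(0)|\le|Q(0)|\le2e^{3m\sqrt\tau}e^{-\varepsilon N}|\phi(0)|,
\]
and hence $3m\sqrt\tau\ge\varepsilon N-\log4\ge\varepsilon N/2$. Thus $\tau\ge c\varepsilon^2$ in any case. A set of length $\tau$ has probability at least $\tau^d$ under the density $d\,s^{d-1}$.
\end{proof}

For a signed measure $\nu$ on $Y$ with total variation $\norm{\nu}$ let
\[
U^\nu(x):=\int_Yf(x,y)\ud\nu(y).
\]
This potential is holomorphic and bounded by $\norm\nu$ in~$D$. If $E(V)>0$, the Hahn--Banach theorem gives a measure of norm~$1$ which annihilates $V$ and satisfies $\norm{U^\nu}_X=E(V)$. Since $|U^\nu(x)|\le\dist(f_x,V)$, estimate~\eqref{eq:tail} shows
\begin{equation}\label{eq:dist}
\mu\{x:\dist(f_x,V)<E(V)^K\}\le Ce^{-cK}.
\end{equation}
We will also use Chernoff's bound in the following form. If each of $n$ successive trials succeeds with probability at least~$\delta$ given the past, then the probability of fewer than $\delta n/2$ successes is at most $e^{-\delta n/8}$.

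Part (a) of the next lemma adapts the argument of~\cite[Lemma~2.4 and Theorem~3.1]{LWZ}, which builds on~\cite{DPW}. Part~(b) is the leave-one-out argument familiar from random matrix theory.

\begin{lemma}\label{lem:rows}
Let $k$ be large.
\begin{itemize}
\item[(a)] We have $\omega_k\le\exp(-ck^{1/d_*})$. With probability at least $1-e^{-ck}$ it holds that $E_{\lfloor k/2\rfloor}\le\omega_{\lfloor\theta k/20\rfloor}^{\,c}$.
\item[(b)] Let $K>0$. With probability at least $1-Ck^{\beta+2}e^{-cK}$,
\[
\max_{i\le j}|b_i|\le E_j^{-K}\Bigl\|\sum_{i=1}^jb_if_{x_i}\Bigr\|\quad\text{for all }1\le j\le k,\ b\in\R^j.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Cover $X$ by $C$ balls of radius $1/4$ with centers $z\in X$. On each ball, the Taylor polynomial of $f(\cdot,y)$ of degree~$m\ge1$ has error at most $2^{-m}$ by Cauchy's estimates. As a function of~$y$, it is $|y-z|^{-\alpha-2m}$ times a polynomial of degree at most~$2m$. The restrictions of these polynomials to~$Y$ form a space of dimension at most $Cm^{d_*}$. This proves the bound on~$\omega_k$.

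Fix $K_0$ such that the right-hand side of \eqref{eq:dist} is at most $1/2$ for $K=K_0$. Put $n:=\lfloor k/2\rfloor$ and $l:=\lfloor\theta k/20\rfloor$. Given $x_1,\dots,x_j$, the inequality $\dist(f_{x_{j+1}},V_j)\ge E_j^{K_0}$ has probability at least $\theta/2$. With probability at least $1-e^{-ck}$ it therefore holds on a set $J$ of $2l$ indices $j<n$. For $j\in J$ choose a measure $\nu_j$ of norm~$1$ which annihilates $V_j$ and satisfies $U^{\nu_j}(x_{j+1})\ge E_n^{K_0}$.

The matrix $[U^{\nu_j}(x_{i+1})]_{i,j\in J}$ is triangular, and its singular values are at most~$2l$. Replacing the functions $f_{x_{i+1}}$ by best approximations from a space $V$ of dimension at most~$l$ changes each entry by at most $E(V)$ and gives a matrix of rank at most~$l$. Hence the $l$ smallest singular values are at most $2l\omega_l$. Taking the determinant yields $E_n^{2K_0}\le4l^2\omega_l\le\omega_l^{1/2}$ for large~$k$.

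(b) For $i\le j\le k$ let $V$ be the span of the functions $f_{x_l}$ with $l\le j$ and $l\ne i$. Then $V$ is independent of $x_i$, and $E(V)\ge E_j$. By \eqref{eq:law} and \eqref{eq:dist}, the inequality $\dist(f_{x_i},V)\ge E_j^K$ fails with probability at most $Ck^\beta e^{-cK}$. Since $\norm{\sum_lb_lf_{x_l}}\ge|b_i|\dist(f_{x_i},V)$, a union bound over $i$ and $j$ completes the proof.
\end{proof}

\subsection{Error estimates for $|x-y|^{-\alpha}$}\label{sec:error}
In order to use Lemma~\ref{lem:product}, we have to show that a measure with a small potential on $X$ almost annihilates products of rows. We begin with polynomials in the inverted variable $y^*:=y/|y|^2$.

Let $|Q|_1$ denote the sum of the moduli of the coefficients of a polynomial~$Q$. For degree at most~$m$, this norm and the maximum norm on a fixed ball are equivalent up to factors $C^{m+1}$. For homogeneous polynomials the same is true of the $L^2$-norm on the unit sphere.

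\begin{lemma}\label{lem:moments}
If $\nu$ is a signed measure on $Y$ with $\norm\nu\le1$ and $Q$ has degree at most~$m$, then
\[
\Bigl|\int_Y|y|^{-\alpha}Q(y^*)\ud\nu(y)\Bigr|\le C^{m+1}\,|Q|_1\,\norm{U^\nu}_X^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\tau:=\norm{U^\nu}_X\le1$. Choose $0<r<1/2$ such that $X$ contains the ball of radius $2r$ about~$0$. For real vectors $a,v$ with $|a|\le r$ and $|v|=1$, consider $\zeta\mapsto U^\nu(a+\zeta v)$ in the upper half of the disc $|\zeta|<r$. This function is bounded by~$1$, and it is bounded by $\tau$ on the diameter. At the points $\zeta=\mathrm is$ with $0<s\le r/3$, the diameter has harmonic measure $1-\frac4\pi\arctan(s/r)\ge\frac12$. The two-constants theorem gives $|U^\nu(z)|\le\tau^{1/2}$ for all $z\in\C^d$ with $|z|\le r/3$. By Cauchy's estimates, every partial derivative of $U^\nu$ of order $n$ at the origin is bounded by $C^nn!\,\tau^{1/2}$.

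Expanding each homogeneous part of $Q$ in spherical harmonics~\cite[Chap.~5]{ABR} gives
\[
Q(w)=\sum_{2i+l\le m}|w|^{2i}H_{il}(w),
\]
where $H_{il}$ is harmonic and homogeneous of degree~$l$. By orthogonality, $|H_{il}|_1\le C^{m+1}|Q|_1$.

In case (B) the points $y^*$, $y\in Y$, lie on a fixed sphere. On this sphere $Q$ agrees with a harmonic polynomial of degree at most~$m$; see again~\cite[Chap.~5]{ABR}. We replace $Q$ by that polynomial before expanding. By the maximum principle this increases $|Q|_1$ by at most a factor $C^{m+1}$. Thus only terms with $i=0$ occur in case~(B).

For $b>0$ we have $\Delta|y|^{-b}=b(b+2-d)|y|^{-b-2}$. Hobson's formula~\cite{Ho} states that
\[
H(-\partial)|y|^{-b}=b(b+2)\cdots(b+2l-2)\,H(y)\,|y|^{-b-2l}
\]
if $H$ is harmonic and homogeneous of degree~$l$. Together these identities yield
\[
\bigl(H_{il}(\partial)\Delta^iU^\nu\bigr)(0)=\Gamma_{il}\int_Y|y|^{-\alpha}|y^*|^{2i}H_{il}(y^*)\ud\nu(y),
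\]
where
\[
\Gamma_{il}:=\prod_{n=0}^{i+l-1}(\alpha+2n)\prod_{n=1}^i(\alpha-d+2n).
\]
In case (A) we have $|\alpha-d+2n|\ge cn$ for all $n\ge1$. In case~(B) the second product is empty. In both cases
\[
|\Gamma_{il}|\ge c^{2i+l}(i+l)!\,i!\ge(c/2)^{2i+l}(2i+l)!.
\]
The left-hand side of the identity above is bounded by $C^{m+1}|Q|_1(2i+l)!\,\tau^{1/2}$. It remains to divide by $|\Gamma_{il}|$ and to sum over $i$ and~$l$.
\end{proof}

We can now bound the Lebesgue constant by the error.

\begin{lemma}\label{lem:lebesgue}
Let $k\ge2$, $1\le j\le k$ and $\kappa\ge B$ with $B$ from Lemma~\ref{lem:product}. Assume that $\max_i|b_i|\le\kappa\norm{\sum_ib_if_{x_i}}$ for all $b\in\R^j$. Then
\[
\Lambda_j\le\kappa^{C_1}(1+\rho_j)
\]
with a constant $C_1$ independent of $j$, $k$, $\kappa$ and $Y$.
\end{lemma}
\begin{proof}
Let $\norm\nu\le1$ and $\tau:=\norm{U^\nu}_X$. Recall that $f_0(y)=|y|^{-\alpha}$. We first show that there is a constant $\vartheta>0$ with
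\begin{equation}\label{eq:holder}
\Bigl|\int_Yf_0^{1-2d}f_{z_1}\cdots f_{z_{2d}}\ud\nu\Bigr|\le C\tau^\vartheta
\quad\text{for all }z_1,\dots,z_{2d}\in X.
\end{equation}
For $z\in X$ and $y\in\F_\eta(X)$ we have
\[
\frac{f_z(y)}{f_0(y)}=\bigl(1-2z\cdot y^*+|z|^2|y^*|^2\bigr)^{-\alpha/2}.
\]
The bracket equals $|y-z|^2/|y|^2$ and lies in $[(1+\eta)^{-2},(1+\eta)^2]$. On this interval the Taylor series of $s^{-\alpha/2}$ about the midpoint converges geometrically. Truncating it at degree $\lfloor m/(4d)\rfloor$ gives, for every $m\ge0$, a polynomial $Q$ of degree at most $m$ with
\[
\Bigl|\prod_{n=1}^{2d}\frac{f_{z_n}(y)}{f_0(y)}-Q(y^*)\Bigr|\le Ce^{-cm},\qquad y\in\F_\eta(X).
\]
These points $y^*$ cover a punctured ball about the origin. Hence $Q$ is bounded by $C$ on this ball, and $|Q|_1\le C^{m+1}$. By Lemma~\ref{lem:moments}, the left-hand side of \eqref{eq:holder} is at most $C_0^{m+1}\tau^{1/2}+Ce^{-cm}$ with a constant $C_0\ge2$. The choice $m=\lfloor\log(1/\tau)/(4\log C_0)\rfloor$, or $m\to\infty$ if $\tau=0$, proves~\eqref{eq:holder}.

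Now let $\nu=\sum_{i\le j}\nu_i\delta_{y_i}$ have norm~$1$, and pick $i$ with $|\nu_i|\ge1/k$. Each of the functions $g_n$ from Lemma~\ref{lem:product} is a combination of $f_{x_1},\dots,f_{x_j}$. The moduli of its coefficients sum to at most $k^3B\kappa\le\kappa^5$. Using $f_0\le1$, expanding the product and applying \eqref{eq:holder}, we find
\[
\frac1k\le|\nu_i|\,f_0(y_i)^{1-2d}=\Bigl|\int_Yf_0^{1-2d}g_1\cdots g_{2d}\ud\nu\Bigr|\le C\kappa^{10d}\norm{U^\nu}_X^\vartheta.
\]
Since $\kappa\ge k\ge2$, homogeneity gives $\norm\nu\le\kappa^C\norm{U^\nu}_X$ for every measure supported on $\{y_1,\dots,y_j\}$. We apply this to $\nu=\sum_i\ell_j^{(i)}(y)\,\delta_{y_i}$ with $y\in Y$. By \eqref{eq:lagr} its potential is $f(\cdot,y)-r_j(\cdot,y)$, which is bounded by $1+\rho_j$ on~$X$.
\end{proof}

Lemma~\ref{lem:lebesgue} limits the size of $r_j$ in the complex domain $D$ relative to its size on~$X$. By \eqref{eq:peak}, many pivots are therefore almost as large as the current error. By Lemma~\ref{lem:count}, few pivots are much larger than an earlier error. A step with both properties carries a small error forward, and a bounded number of such transfers brings us close to step~$k$.

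\begin{theorem}\label{thm:main}
Let $X\subset\R^d$, $d\ge2$, be a convex body with $\diam X=2\eta$, and let $Y\subset\F_\eta(X)$ be closed and non-empty. Assume \textup{(A)} or~\textup{(B)}. Let the nodes $x_j$ be independent and satisfy~\eqref{eq:law}, and let the nodes $y_j$ be chosen by partial pivoting. Put
\[
\gamma:=\frac1{40d^3},\qquad \bar k:=\bigl\lceil k-k^{1-1/(2d)}\bigr\rceil.
\]
There are $c>0$ and $k_0$, independent of~$Y$, such that for every $k\ge k_0$ the following estimates hold simultaneously with probability at least $1-\exp(-ck^\gamma)$:
\begin{gather}
\rho_k\le E_{\bar k}^{\,1-2k^{-\gamma}},\label{eq:best}\\
\rho_k\le\omega_{\lfloor\theta k/20\rfloor}^{\,c}\qquad\text{and}\qquad\rho_k\le\exp(-ck^{1/d_*}),\label{eq:rate}\\
\rho_k\le\Bigl(\max_{k-k^{1/(2d)}\le j<k}p_j\Bigr)^{1-2k^{-\gamma}}.\label{eq:post}
\end{gather}
Almost surely they hold for all sufficiently large~$k$.
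\end{theorem}
\begin{proof}
Let $k$ be large and set
\[
L:=k^\gamma,\qquad \varepsilon:=L^{-2d},\qquad t:=k^{3/(4d)}.
\]
For $i=0,\dots,2d-1$ let
\[
w_i:=k^{1-i/(2d)},\qquad I_i:=\{j\in\mathbb Z:k-w_i\le j<k\}.
\]
Then $I_0=\{0,\dots,k-1\}$ and $\min I_1=\bar k\ge k/2$.

\emph{Step 1: regular indices.} Call $j\in I_1$ \emph{regular} if
\begin{equation}\label{eq:regular}
e^t\le E_j^{-\varepsilon}\qquad\text{and}\qquad\Lambda_j\le E_j^{-L/3}\rho_j.
\end{equation}
This property depends only on $x_1,\dots,x_j$. We apply Lemma~\ref{lem:rows} with $K:=L/(6C_1)\ge1$. Both of its conclusions hold with probability at least $1-\exp(-ck^\gamma)$, and we claim that all $j\in I_1$ are then regular.

Part (a) gives $\log(1/E_j)\ge ck^{1/d}$. This implies the first inequality in \eqref{eq:regular}, because $2d\gamma<1/(4d)$. It also implies $\kappa:=E_j^{-K}\ge B$. Part~(b), Lemma~\ref{lem:lebesgue} and $1+\rho_j\le2\rho_j/E_j$ now give
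\[
\Lambda_j\le2E_j^{-L/6-1}\rho_j\le E_j^{-L/3}\rho_j.
\]

\emph{Step 2: successful indices.} Call $j\in I_1$ \emph{successful} if it is not regular or if
\begin{equation}\label{eq:success}
p_j\ge E_j^{\,\varepsilon}\rho_j.
\end{equation}
Fix $x_1,\dots,x_j$ such that $j$ is regular, and choose $y\in Y$ with $\norm{r_j(\cdot,y)}_X=\rho_j$. By \eqref{eq:lagr} and \eqref{eq:regular}, the function $u:=r_j(\cdot,y)/\Lambda_j$ satisfies the assumptions of Lemma~\ref{lem:remez} with $N:=L\log(1/E_j)$. Since $(\varepsilon/L)N\ge t\ge4$, we may use \eqref{eq:peak} with $\varepsilon/L$ in place of~$\varepsilon$. As $p_j\ge|r_j(x_{j+1},y)|$, the conditional probability of \eqref{eq:success} is at least $c\theta L^{-2d(2d+1)}$. Because $2d(2d+1)\gamma\le1/(8d)$, every $j\in I_1$ is successful with conditional probability at least
\[
\delta:=ck^{-1/(8d)}.
\]
By Chernoff's bound, each $I_i$ with $1\le i\le2d-1$ contains at least $\delta w_i/4$ successful indices, except with probability at most $2d\exp(-ck^{3/(8d)})$. From now on we assume this event and that of Step~1. The rest of the argument is deterministic.

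\emph{Step 3: from one block to the next.} Let $0\le i\le2d-2$ and $a\in I_i\setminus I_{i+1}$. The number of exceptions in Lemma~\ref{lem:count} is at most
\[
\frac{w_i\log k}t=w_{i+1}k^{-1/(4d)}\log k<\frac{\delta w_{i+1}}4.
\]
Hence some successful $j\in I_{i+1}$ is not an exception. By \eqref{eq:regular} and \eqref{eq:success} it satisfies
\begin{equation}\label{eq:transfer}
\rho_j\le E_j^{-2\varepsilon}\min\{\rho_a,\Lambda_aE_j\}.
\end{equation}
We use this to construct successful indices $a_i\in I_i$, $i=1,\dots,2d-1$, with
\begin{equation}\label{eq:invariant}
\rho_{a_i}\le E_{a_i}^{\,\varepsilon_i}\,E_{\bar k}^{\,1-2/L},\qquad\varepsilon_i:=L^{-i}.
\end{equation}

For $a=0$ we have $\Lambda_0=1$. Thus \eqref{eq:transfer} provides $a_1\in I_1$ with $\rho_{a_1}\le E_{a_1}^{1-2\varepsilon}$. This gives \eqref{eq:invariant} for $i=1$, since $2\varepsilon\le1/L$ and $E_{a_1}\le E_{\bar k}$.

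Suppose that $a=a_i$ has been found for some $1\le i\le2d-2$. If $a\in I_{i+1}$, we take $a_{i+1}:=a$. Otherwise we take the index $j$ from \eqref{eq:transfer}. Since $a$ is regular and $\min\{1,s\}\le s^{3\varepsilon_{i+1}}$ for $s>0$,
\[
\min\{\rho_a,\Lambda_aE_j\}\le\rho_a\bigl(E_a^{-L/3}E_j\bigr)^{3\varepsilon_{i+1}}
=\rho_aE_a^{-\varepsilon_i}E_j^{\,3\varepsilon_{i+1}}
\le E_j^{\,3\varepsilon_{i+1}}E_{\bar k}^{\,1-2/L}.
\]
As $\varepsilon\le\varepsilon_{i+1}$, estimate \eqref{eq:transfer} shows \eqref{eq:invariant} for $a_{i+1}:=j$.

\emph{Step 4: the last block.} Let $a:=a_{2d-1}$. Then $k-a\le k^{1/(2d)}\le t$. By \eqref{eq:newton} and \eqref{eq:regular},
\[
\rho_k\le2^{k-a}\rho_a\le E_a^{-\varepsilon}\rho_a.
\]
Since $\varepsilon_{2d-1}=L\varepsilon\ge\varepsilon$, estimate \eqref{eq:invariant} yields \eqref{eq:best}. Combining it with Lemma~\ref{lem:rows}(a) gives~\eqref{eq:rate}.

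From \eqref{eq:invariant} we also have $p_a\le\rho_a\le E_a^{L\varepsilon}$. The index $a$ is regular and successful, and therefore
\[
\rho_k\le E_a^{-2\varepsilon}p_a\le p_a^{1-2/L}.
\]
This proves \eqref{eq:post}. The failure probabilities are summable in~$k$, so the last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
For $X$ of arbitrary diameter the theorem applies to $(\diam X/(2\eta))^\alpha f$. Comparing volumes shows that any $k$ points have fill distance $h\ge ck^{-1/d}$. Hence \eqref{eq:rate} implies $\rho_k\le\lambda^{1/h}$ for some $\lambda<1$. For finite~$Y$, the nodes are found with $k|Y|$ kernel evaluations and $O(k^2|Y|)$ operations. The theorem is asymptotic and concerns exact arithmetic. The value of $k_0$ produced by the proof is far beyond the ranks used in computations.
\end{remark}

The powers of $k$ in \eqref{eq:rate} cannot be increased by any method.

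\begin{lemma}\label{lem:lower}
Assume that $Y$ contains a ball in case~\textup{(A)}, or a non-empty relatively open subset of~$S$ in case~\textup{(B)}. Then $\omega_k\ge\exp(-Ck^{1/d_*})$ for $k\ge1$, where $C$ may depend on~$Y$.
\end{lemma}
\begin{proof}
The projection of $\{y^*:y\in Y\}$ onto $d_*$ suitable coordinates contains a cube. Let $n:=\lfloor k^{1/d_*}\rfloor$. Choose $(n+1)^{d_*}>k$ points of $Y$ whose images form the equidistant grid in this cube. The tensor product Lagrange polynomials of the grid have degree at most $dn$ and satisfy $|Q|_1\le C^n$, because $n^n/(i!\,(n-i)!)\le(2e)^n$.

If $\dim V\le k$, some measure $\nu$ of norm~$1$ on the chosen points annihilates~$V$. Hence $\norm{U^\nu}_X\le E(V)$. One of its weights has modulus at least $(n+1)^{-d}$. Lemma~\ref{lem:moments}, applied to the corresponding Lagrange polynomial, gives $c(n+1)^{-d}\le C^nE(V)^{1/2}$.
\end{proof}

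A small fill distance alone does not produce the faster rate of case~(B).

\begin{example}
Let $d\ge3$, $\alpha=d-2$, let $X$ be a cube centered at the origin, and let $Y$ be a concentric sphere enclosing it. Take the nodes $X\cap h\mathbb Z^d$ for small~$h$. Their number is $k\sim h^{-d}$, and their fill distance has the optimal order~$k^{-1/d}$. The harmonic function
\[
u(x):=\sin(\pi x^{(1)}/h)\,\exp(\pi x^{(2)}/h)
\]
vanishes at all nodes and satisfies $\norm u_X\ge1$. Expansion in spherical harmonics shows that $u=U^\nu$ inside the sphere, where the surface density of $\nu$ is a fixed multiple of $2y\cdot\nabla u+(d-2)u$. Thus $\nu$ annihilates $V_k$ and $\norm\nu\le e^{C/h}$. It follows that
\[
E_k\ge\norm u_X/\norm\nu\ge\exp(-Ck^{1/d}).
\]
For these rows no choice of columns attains the rate $\exp(-ck^{1/(d-1)})$ of Theorem~\ref{thm:main}.
\end{example}

\section{Construction of cluster bases}\label{sec:bases}
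Following \cite{BBF}, we consider matrices with entries
\[
a_{ij}=\iint f(x,y)\,\varphi_i(x)\,\psi_j(y)\ud y\ud x,
\]
where $\varphi_i$ and $\psi_j$ are integrable with respect to volume or surface measure. Factors of the kernel that depend on only one variable can be absorbed into these functions. Let $t$ be a cluster of row indices, and let $X$ be a box with non-empty interior containing the supports of $\varphi_i$, $i\in t$. The cross interpolant has the form
\[
f(x,y)-r_k(x,y)=\sum_{n=1}^kL_k^{(n)}(x)\,f(x_n,y),
\]
where $L_k(x)$ solves $\sum_nL_k^{(n)}(x)f(x_n,y_m)=f(x,y_m)$, $m=1,\dots,k$. This formula defines $r_k$ for all $y\notin X$. We introduce the cluster basis $\Phi$ and the coefficient matrix $G$ by
\[
\Phi_{in}:=\int L_k^{(n)}(x)\,\varphi_i(x)\ud x,\qquad G_{nj}:=\int f(x_n,y)\,\psi_j(y)\ud y.
\]

\begin{corollary}\label{cor:bases}
Let $0<\varepsilon\le1/2$. Perform $k$ steps of \eqref{eq:aca} with independent uniform rows in one of the following settings.
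\begin{itemize}
\item[(a)] $\alpha\notin\{d-2,d-4,\dots\}$, $Y=\F_\eta(X)$, and $k\ge C|\log\varepsilon|^d$.
\item[(b)] $\alpha=d-2>0$, $\eta<2$, $Y$ is the sphere of radius $\diam X/\eta$ about the center of~$X$, and $k\ge C|\log\varepsilon|^{d-1}$.
\item[(c)] $\alpha>0$ is arbitrary, the rows are drawn from $X\times[0,\diam X]\subset\R^{d+1}$, $Y=\F_\eta(X)\times\{0\}$, and $k\ge C|\log\varepsilon|^d$. Here $\R^d$ is identified with $\R^d\times\{0\}$.
\end{itemize}
Then, with probability at least $1-\exp(-ck^c)$,
\[
|a_{ij}-(\Phi G)_{ij}|\le\varepsilon\,(\diam X)^{-\alpha}\norm{\varphi_i}_{L^1}\norm{\psi_j}_{L^1}
\]
for all $i\in t$ and all $j$ such that $\psi_j$ is supported in $\F_\eta(X)$. The constants depend only on $d$, $\alpha$, $\eta$ and the shape of~$X$.
\end{corollary}
\begin{proof}
The difference $a_{ij}-(\Phi G)_{ij}$ is the integral of $r_k\varphi_i\psi_j$. It is therefore enough to bound $r_k$ on $X\times\F_\eta(X)$. In setting~(a), the bound is \eqref{eq:rate} after scaling.

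In setting~(b) the sphere lies in $\F_{\eta'}(X)$ with $\eta'=2\eta/(2-\eta)$, so \eqref{eq:rate} holds on it with $d_*=d-1$. The function $r_k(x,\cdot)$ is harmonic outside $X$ and vanishes at infinity. By the maximum principle the bound extends to the exterior of the sphere, which contains $\F_\eta(X)$.

In setting~(c) the set $Y$ lies in a hyperplane of $\R^{d+1}$ and in the far-field of $X\times[0,\diam X]$ with parameter $\sqrt2\,\eta$. Thus case~(B) of Theorem~\ref{thm:main} applies in dimension $d+1$, with $d_*=d$.
\end{proof}

\begin{remark}
For the Laplace kernel in $\R^3$, setting~(b) gives rank $O(|\log\varepsilon|^2)$. This is the order of the multipole expansion, whereas \eqref{eq:BBF} leads to $O(|\log\varepsilon|^3)$. Setting~(a) includes the kernel $|x-y|^{-d-2s}$ of the fractional Laplacian, for which \eqref{eq:post} controls the error without a maximum principle.

Corollary~\ref{cor:bases} concerns one cluster basis. The two-sided and nested estimates of~\cite[Sect.~3]{BBF} also involve the size of the functions $L_k^{(n)}$, which is not estimated here. We leave open whether Theorem~\ref{thm:main} holds for the deterministic fill distance rule of~\cite{BBF}, and whether the additional dimension in setting~(c) can be avoided for $\alpha\in\{d-2,d-4,\dots\}$ and general~$Y$.
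\end{remark}

\end{document}
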